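# Sharp penalty conditions for the proximal Augmented Lagrangian method on smooth pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the nondecreasing penalty sequences $\{c_j\}$ for which the proximal Augmented Lagrangian method solves smooth pseudomonotone equilibrium problems. The bifunction is undermonotone and has a locally Lipschitz gradient, and the proximal parameter is fixed above the undermonotonicity constant. The feasible set is compact, and is given by convex inequalities and affine equations satisfying Slater's condition. Pseudomonotonicity is required on some polyhedron containing this set, or just on the set itself if the constraints are smooth and nondegenerate. The primal iterates converge to a solution for all such problems if and only if $\sum_j c_j^{-2}<\infty$. Their cluster points are solutions for all such problems if and only if $c_j\to\infty$. The convergence proof allows for inexact subproblems, and replaces the Lagrange multiplier by a Lipschitz function of the primal variable.

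**Keywords:** Augmented Lagrangian method, Equilibrium problem, Penalty parameter, Pseudomonotonicity.

## 1 Introduction

Consider the set

$$K=\{x\in\mathbb R^n:\ h_i(x)\le0\ \ (1\le i\le m),\quad h_i(x)=0\ \ (m<i\le p)\},$$

where $h_i:\mathbb R^n\to\mathbb R$ is convex for $i\le m$ and affine for $i>m$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy

P1: $f(x,x)=0$ for all $x$,

P2: $f(x,\cdot)$ is convex for all $x$,

P3: $f$ is differentiable, with a locally Lipschitz gradient,

P4: $f$ is $\theta$-undermonotone for some $\theta\ge0$, i.e., $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for all $x,y$.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for every $y\in K$ (see [2]). We write $S(f,K)$ for the solution set, which is non-empty when $K$ is non-empty and bounded [4]. Throughout the paper we assume P1–P4 and Slater's condition in the following form.

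CQ: The equality constraints have linearly independent gradients, and some $\hat x\in K$ satisfies $h_i(\hat x)<0$ for $1\le i\le m$.

The bifunction $f$ is *monotone* if P4 holds with $\theta=0$. It is *pseudomonotone* on a set $D$ if, for $x,y\in D$,

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0 .$$

For instance, $g(x)f_0(x,y)$ is pseudomonotone whenever $f_0$ is monotone and $g$ is positive.

We recall next the relevant methods. The Augmented Lagrangian method goes back to [6] and [13], and its proximal version to Rockafellar [15]. Iusem and Nasri [7], [8] developed the latter for equilibrium problems and variational inequalities. Each iteration consists of an unconstrained problem with a unique solution, followed by an explicit update of the multipliers. Besides P4, the convergence theorem in [7] requires

$$\sum_\ell t_\ell f\Big(x^\ell,\sum_k t_kx^k\Big)\le0\quad\text{for all convex combinations of points }x^\ell\in\mathbb R^n. \tag{1}$$

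Applied to midpoints, (1) forces the operator $T(x)=\nabla_yf(x,y)|_{y=x}$ to be monotone.

The proximal point method, on which that analysis rests, also converges for pseudomonotone problems (see [3], [9], [11]), but its subproblems are constrained. It is thus natural to ask whether the Augmented Lagrangian method works for this larger class. The difficulty is that pseudomonotonicity is lost when the constraint terms are added to $f$.

Earlier work avoids this difficulty in several ways. Zhao, Zhu and Zhang [18] impose a Minty-type condition directly on the primal-dual system. Penalty and safeguarded multiplier methods, as in [12] and [10], give results on cluster points under weak assumptions, but then their subproblems need not be monotone. Proximal penalty methods use no multipliers. For these, the standard hypothesis amounts to $\sum_j c_j^{-1}<\infty$ when the penalty is quadratic with parameters $c_j$ and the stepsize is constant (see [1] for the monotone case).

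We keep the iteration of [7], with a constant proximal parameter $\gamma$, but choose the penalties $c_j$ independently of it. Instead of (1) we use the following assumption.

P5: At least one of the following holds.

a) $f$ is pseudomonotone on some polyhedron containing $K$.

b) $f$ is pseudomonotone on $K$, and the constraints are *nondegenerate*: the $h_i$'s have locally Lipschitz gradients, and the gradients of the active constraints are linearly independent at each point of $K$.

Case (a) allows nonsmooth and degenerate constraints. It holds if $f$ is pseudomonotone on $\mathbb R^n$, or on a neighborhood of a bounded $K$, or on a polyhedral $K$. Our main result is the following.

**Theorem 1.1.** *Fix $\gamma>0$ and a nondecreasing sequence $\{c_j\}$ of positive numbers. Call a problem admissible if $K$ is bounded and CQ and P1–P5 hold with $\theta<\gamma$. Let $\{x^j\}$ denote the primal sequence generated by the method of Section 2.*

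*i) All cluster points of $\{x^j\}$ are solutions, for every admissible problem and every starting pair, if and only if $c_j\to\infty$.*

*ii) $\{x^j\}$ converges to a solution, for every admissible problem and every starting pair, if and only if*

$$\sum_{j=0}^\infty\frac1{c_j^2}<\infty. \tag{2}$$

*The "if" statements allow for inexact subproblems. The "only if" statements hold already for the exact method, with $C^\infty$ bifunctions and affine constraints, including equations, in $\mathbb R^6$.*

Hence the choice $c_j=(j+1)^a$ guarantees convergence precisely when $a>1/2$.

The main tool is a Lipschitz function $\mu(x)$ which takes the place of the optimal multiplier. Multipliers depending on $x$ have been used in exact penalty methods since Fletcher [5]. Here the function appears only in the analysis, and is never computed.

The paper is organized as follows. Section 2 presents the method. Section 3 constructs the multiplier functions and proves convergence, together with a rate. Section 4 shows that the conditions on the penalties are necessary. It also shows that (1) cannot be replaced in [7] by pseudomonotonicity, even on all of $\mathbb R^n$. We close with some remarks in Section 5.

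## 2 The Augmented Lagrangian method with independent penalties

Write $h=(h_1,\dots,h_p)$ and $\Lambda=\mathbb R^m_+\times\mathbb R^{p-m}$. The orthogonal projection onto a closed convex set $D$ is denoted by $P_D$.

**Algorithm IALM:** Inexact proximal Augmented Lagrangian Method for $\mathrm{EP}(f,K)$

1. Take $\gamma>\theta$, a nondecreasing sequence $\{c_j\}$ of positive numbers, a tolerance $\sigma\in[0,1)$ and a starting pair $(x^0,\lambda^0)\in\mathbb R^n\times\Lambda$.

2. Given $(x^j,\lambda^j)$, let $\pi_j(x)=\frac1{2c_j}\|P_\Lambda(\lambda^j+c_jh(x))\|^2$. Find $\tilde x^j$ and $e^j$ such that $\|e^j\|\le\sigma\gamma\|\tilde x^j-x^j\|$ and $\tilde x^j$ solves $\mathrm{EP}(\mathcal L_j,\mathbb R^n)$, where
$$\mathcal L_j(x,y)=f(x,y)+\pi_j(y)-\pi_j(x)+\langle\gamma(x-x^j)-e^j,y-x\rangle .$$

3. Set $\lambda^{j+1}=P_\Lambda(\lambda^j+c_jh(\tilde x^j))$ and $x^{j+1}=\tilde x^j-\gamma^{-1}e^j$.

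For $p=m$ and $c_j=1/\gamma$, this is Algorithm IALEM of [7] with a constant parameter. The error criterion and the correction of $\tilde x^j$ are due to Solodov and Svaiter [16]. The *exact method* corresponds to $e^j=0$, in which case $x^{j+1}=\tilde x^j$.

By P1, P2 and P4,

$$\langle T(x),y-x\rangle\le f(x,y),\qquad \langle T(x)-T(y),x-y\rangle\ge-\theta\|x-y\|^2. \tag{3}$$

The function $\pi_j$ is convex, and $\tilde x^j$ solves the subproblem if and only if

$$e^j\in T(\tilde x^j)+\gamma(\tilde x^j-x^j)+\partial\pi_j(\tilde x^j).$$

By (3), the operator on the right is maximal monotone and strongly monotone. In particular, the exact subproblem has a unique solution. By the chain rule,

$$\nu^j:=\gamma(x^j-x^{j+1})-T(\tilde x^j)\in\sum_{i=1}^p\lambda_i^{j+1}\partial h_i(\tilde x^j), \tag{4}$$

and therefore

$$\langle\nu^j,\tilde x^j-y\rangle\ge\langle\lambda^{j+1},h(\tilde x^j)-h(y)\rangle\qquad\forall y\in\mathbb R^n. \tag{5}$$

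The projection in Step 3 gives

$$c_j\langle\mu-\lambda^{j+1},h(\tilde x^j)\rangle\le\langle\mu-\lambda^{j+1},\lambda^{j+1}-\lambda^j\rangle\qquad\forall\mu\in\Lambda. \tag{6}$$

We say that $(x,\lambda)\in K\times\Lambda$ is an *optimal pair* if $0\in T(x)+\sum_i\lambda_i\partial h_i(x)$ and $\langle\lambda,h(x)\rangle=0$. In that case $x$ minimizes $f(x,\cdot)$ on $K$, so that $x\in S(f,K)$. Define

$$\delta_j=\|\tilde x^j-x^j\|,\qquad d_j=\|\lambda^{j+1}-\lambda^j\|,\qquad \Delta_j=\big(\delta_j^2+d_j^2/c_j\big)^{1/2}.$$

We call $\Delta_j$ the *residual*. By (4) and (6), the pair $(\tilde x^j,\lambda^{j+1})$ violates stationarity by at most $2\gamma\Delta_j$, and each constraint by at most $\Delta_j/\sqrt{c_j}$.

**Proposition 2.1.** *If $\Delta_j\to0$ and $(x^j,\lambda^{j+1})\to(\bar x,\bar\lambda)$ along some subsequence, then $(\bar x,\bar\lambda)$ is an optimal pair.*

*Proof.* Along the subsequence, $\tilde x^j$ and $x^{j+1}$ tend to $\bar x$, and $d_j/c_j\to0$. The $\partial h_i$'s are locally bounded and have closed graphs, so (4) yields stationarity. Dividing (6) by $c_j$ and taking limits, we get $\langle\mu-\bar\lambda,h(\bar x)\rangle\le0$ for all $\mu\in\Lambda$. This means that $\bar x\in K$ and $\langle\bar\lambda,h(\bar x)\rangle=0$. □

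## 3 Convergence analysis of IALM

We begin with two standard consequences of CQ.

**Proposition 3.1.**

*i) If $a$ is affine and $a\le0$ on $K$, then there exists $\mu\in\Lambda$ such that $a(x)\le\langle\mu,h(x)\rangle$ for all $x\in\mathbb R^n$.*

*ii) There exists $\kappa>0$ such that for each $\lambda\in\Lambda$, some $y$ with $\|y-\hat x\|\le1$ satisfies $\langle\lambda,h(y)\rangle\le-\kappa\|\lambda\|$.*

*Proof.* i) A convex program with finite optimal value which satisfies Slater's condition has a Kuhn–Tucker vector (Theorem 28.2 in [14]). Hence $-a+\langle\mu,h\rangle\ge\inf_K(-a)\ge0$ for some $\mu\in\Lambda$.

ii) For small $\kappa$ and any choice of signs, CQ provides $y$ close to $\hat x$ with $h_i(y)\le-\kappa$ for $i\le m$ and $h_i(y)=\pm\kappa$ for $i>m$. Choose the signs opposite to those of the $\lambda_i$'s. □

If $f$ is monotone and $(x^*,\lambda^*)$ is an optimal pair, then $f(x,x^*)\le-f(x^*,x)\le\langle\lambda^*,h(x)\rangle$ for all $x$. This inequality drives the classical analysis. We will recover it by letting the multiplier vary.

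**Definition 3.2.** *A point $x^*\in K$ admits multiplier functions if for each closed ball $B$ there exists a Lipschitz map $\mu:B\to\Lambda$ such that*

$$f(x,x^*)\le\langle\mu(x),h(x)\rangle\qquad\forall x\in B. \tag{7}$$

**Theorem 3.3.** *Let $x^*\in K$ satisfy $f(x,x^*)\le0$ for all $x\in Q$, where either $Q$ is a polyhedron containing $K$, or $Q=K$ and the constraints are nondegenerate. Then $x^*$ admits multiplier functions.*

*Proof.* Let $\varphi=-f(\cdot,x^*)$, which is nonnegative on $Q$. For $L\ge1$ and $x\in B$, define

$$y(x)=P_Q\big(x-L^{-1}\nabla\varphi(x)\big),\qquad \nu(x)=L(x-y(x))-\nabla\varphi(x).$$

Both maps are Lipschitz on $B$, and $\nu(x)$ is normal to $Q$ at $y(x)$. The points $x$ and $y(x)$ lie in a ball which does not depend on $L$. Fix $L$ larger than the Lipschitz constant of $\nabla\varphi$ on that ball. Writing $y=y(x)$, we have

$$0\le\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac L2\|y-x\|^2=\varphi(x)+\langle\nu(x),x-y\rangle-\frac L2\|y-x\|^2 .$$

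Consequently,

$$f(x,x^*)\le\langle\nu(x),x-y(x)\rangle. \tag{8}$$

Suppose first that $Q=\{x:Ax\le b\}$. Let $G\xi=(A^\top\xi,\langle b,\xi\rangle)$ and $t(x)=(\nu(x),\langle\nu(x),y(x)\rangle)$. By normality, $\nu(x)=A^\top\xi$ for some $\xi\ge0$ with $\langle\xi,Ay(x)-b\rangle=0$. Thus $t(x)$ belongs to the polyhedral cone $\{G\xi:\xi\ge0\}$. Let $\Pi$ be the intersection of this cone with a cube containing $t(B)$.

We lift $\Pi$ piecewise affinely, in the spirit of [17]. Triangulate $\Pi$, choose a nonnegative preimage under $G$ of each vertex of the triangulation, and interpolate affinely on each simplex. The resulting map $H$ is nonnegative and satisfies $GH(t)=t$. It is Lipschitz, being continuous and piecewise affine on a convex set. Hence $\xi(x)=H(t(x))$ is nonnegative and Lipschitz on $B$, and

$$\langle\xi(x),Ax-b\rangle=\langle\nu(x),x-y(x)\rangle .$$

Since $K\subset Q$, Proposition 3.1(i) provides for each row $\ell$ a vector $\mu^\ell\in\Lambda$ with $(Ax-b)_\ell\le\langle\mu^\ell,h(x)\rangle$ for all $x$. By (8), the map $\mu(x)=\sum_\ell\xi_\ell(x)\mu^\ell$ satisfies (7).

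Suppose now that $Q=K$ and the constraints are nondegenerate. There is a unique $\mu(x)\in\Lambda$, supported on the indices active at $y(x)$, such that $\nu(x)=\sum_i\mu_i(x)\nabla h_i(y(x))$. By convexity,

$$\langle\nu(x),x-y(x)\rangle\le\langle\mu(x),h(x)-h(y(x))\rangle=\langle\mu(x),h(x)\rangle,$$

so (7) follows from (8). For $x$ near a given $\bar x$, the support of $\mu(x)$ lies in the set $J$ of indices active at $y(\bar x)$. The Jacobian $D(x)$ of $(h_i)_{i\in J}$ at $y(x)$ has full row rank, so $\mu_J=(DD^\top)^{-1}D\nu$. Thus $\mu$ is locally Lipschitz, and hence Lipschitz on $B$. □

**Corollary 3.4.** *Under P5, every $x^*\in S(f,K)$ admits multiplier functions.*

*Proof.* In case (b), take $Q=K$. In case (a), let $Q$ be the intersection of the given polyhedron with $\{x:\langle T(x^*),x-x^*\rangle\ge0\}$. Then $K\subset Q$, because $x^*$ minimizes $f(x^*,\cdot)$ on $K$. For $x\in Q$, (3) gives $f(x^*,x)\ge0$, and hence $f(x,x^*)\le0$. □

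We deal next with boundedness of the iterates, for which P5 is not needed.

**Proposition 3.5.**

*i) If $\{x^j\}$ is bounded, then so are $\{\tilde x^j\}$ and $\{\lambda^j\}$.*

*ii) Let $K$ be bounded. There exists $c^*\ge1$, depending only on $f,h,\gamma,\sigma$, such that for $c_0\ge c^*$ the three sequences are bounded by a constant depending only on these data and on $(x^0,\lambda^0)$. In particular, they are bounded whenever $c_j\to\infty$.*

*Proof.* Take $y$ as in Proposition 3.1(ii) for $\lambda=\lambda^{j+1}$. From (5), and (6) with $\mu=0$, we get

$$\kappa\|\lambda^{j+1}\|+\frac{\|\lambda^{j+1}\|^2-\|\lambda^j\|^2+d_j^2}{2c_j}\le\langle\nu^j,\tilde x^j-y\rangle. \tag{9}$$

i) Since $(1-\sigma)\delta_j\le\|x^{j+1}-x^j\|$, the sequence $\{\tilde x^j\}$ is bounded. By (4), the right hand side of (9) is at most some constant $C$. Thus $\|\lambda^{j+1}\|\le\max\{\|\lambda^j\|,C/\kappa\}$.

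ii) Write $a=\|x^j\|$, $c=c_j$, $d=d_j$ and $t=1+d/c$. Replacing $\mu$ by $\lambda^{j+1}+\mu$ in (6) gives $\langle\mu,h(\tilde x^j)\rangle\le\|\mu\|d/c$ for all $\mu\in\Lambda$. Apply Proposition 3.1(i) to the inequalities defining a cube which contains $K$. We obtain $\|\tilde x^j\|\le Ct$, and then $\|x^{j+1}\|\le\sigma a+2Ct$ by Step 3. By (3),

$$-\langle T(\tilde x^j),\tilde x^j-y\rangle\le\|T(y)\|\,\|\tilde x^j-y\|+\theta\|\tilde x^j-y\|^2 .$$

Hence there is $C_1>0$, depending only on $f,h,\gamma,\sigma$, such that

$$\|x^{j+1}\|^2\le\sigma a^2+C_1t^2,\qquad\langle\nu^j,\tilde x^j-y\rangle\le C_1t(a+t). \tag{10}$$

Let $C_2=10C_1^2/\kappa^2$, choose $N$ with $N(1-\sigma)\ge\max\{2C_1^2,4C_2\}$, and define $W_j=\|\lambda^j\|^2+N\|x^j\|^2$. Take $c^*\ge\max\{1,N\}$ such that $4C_1/c+4NC_1/c^2\le1/2$ for all $c\ge c^*$. We combine (9) and (10), using $t^2\le2+2d^2/c^2$ and $2C_1ad\le d^2/2+2C_1^2a^2$. The total coefficient of $d^2$ is nonpositive, and we are left with

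$$W_{j+1}\le W_j+2NC_1-2c\big(\kappa\|\lambda^{j+1}\|-C_1a-2C_1\big).$$

If $\kappa\|\lambda^{j+1}\|\ge C_1(a+3)$, it follows that $W_{j+1}\le W_j$. Otherwise $\|\lambda^{j+1}\|^2\le C_2(a^2+1)$. In this case (10) and $d^2\le2\|\lambda^j\|^2+2\|\lambda^{j+1}\|^2$ give

$$W_{j+1}\le\tfrac12\|\lambda^j\|^2+(2C_2+N\sigma)a^2+C_3\le\tfrac{1+\sigma}2W_j+C_3,$$

where $C_3=2C_2+2NC_1$. Therefore $W_j\le\max\{W_0,2C_3/(1-\sigma)\}$ for all $j$, and $\{\tilde x^j\}$ is bounded as in (i). For the last statement, start from an index at which $c_j\ge c^*$. □

Now we establish the main estimate.

**Proposition 3.6.** *Assume that $\{x^j\}$ and $\{\tilde x^j\}$ lie in a ball $B$, and that $\|\lambda^j\|\le R$ for all $j$. Let $x^*\in K$, and let $\mu:B\to\Lambda$ be a Lipschitz map satisfying (7). Define*

$$V_j(x^*)=\gamma\|x^j-x^*\|^2+\frac1{c_j}\|\lambda^j-\mu(x^j)\|^2 .$$

*Then*

$$V_{j+1}(x^*)\le V_j(x^*)-\beta\Delta_j^2+\frac C{c_j^2}, \tag{11}$$

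*where $\beta=\min\{1,\gamma(1-\sigma^2)/2\}$, and $C$ depends only on $\gamma,\sigma,R$, the maximum of $\|\mu\|$ and the Lipschitz constant of $\mu$.*

*Proof.* Let $\tilde\mu=\mu(\tilde x^j)$. We use (3)–(5) and $\langle\lambda^{j+1},h(x^*)\rangle\le0$, then (7), and finally (6):

$$\begin{aligned}\gamma\langle x^j-x^{j+1},\tilde x^j-x^*\rangle&\ge-f(\tilde x^j,x^*)+\langle\lambda^{j+1},h(\tilde x^j)\rangle\\&\ge\langle\lambda^{j+1}-\tilde\mu,h(\tilde x^j)\rangle\\&\ge\frac{\|\lambda^{j+1}-\tilde\mu\|^2-\|\lambda^j-\tilde\mu\|^2+d_j^2}{2c_j}.\end{aligned}$$

On the other hand,

$$2\langle x^j-x^{j+1},\tilde x^j-x^*\rangle=\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2-\delta_j^2+\|x^{j+1}-\tilde x^j\|^2,$$

and $\|x^{j+1}-\tilde x^j\|\le\sigma\delta_j$. Hence

$$\gamma\|x^{j+1}-x^*\|^2+\frac{\|\lambda^{j+1}-\tilde\mu\|^2}{c_j}\le\gamma\|x^j-x^*\|^2+\frac{\|\lambda^j-\tilde\mu\|^2}{c_j}-\gamma(1-\sigma^2)\delta_j^2-\frac{d_j^2}{c_j}.$$

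Replace $\tilde\mu$ by $\mu(x^{j+1})$ on the left, and by $\mu(x^j)$ on the right. Both points are within $\delta_j$ of $\tilde x^j$, so the total error is at most $C'\delta_j/c_j$, with $C'=4(R+\max_B\|\mu\|)\operatorname{Lip}(\mu)$. The result follows from $c_{j+1}\ge c_j$ and

$$\frac{C'\delta_j}{c_j}\le\frac{\gamma(1-\sigma^2)}2\delta_j^2+\frac{C'^2}{2\gamma(1-\sigma^2)c_j^2}.\qquad\square$$

**Theorem 3.7.** *Assume that P5 holds, $S(f,K)\ne\emptyset$ and $c_j\to\infty$. Assume also that $K$ is bounded or, more generally, that $\{x^j\}$ is bounded.*

*i) All cluster points of $\{x^j\}$ belong to $S(f,K)$.*

*ii) If (2) holds, then $\{x^j\}$ converges to some $x^*\in S(f,K)$, and $\sum_j\Delta_j^2<\infty$. Moreover, $\{\lambda^j\}$ is bounded, and each of its cluster points forms an optimal pair with $x^*$.*

*Proof.* Write $S=S(f,K)$, which is closed. By Proposition 3.5 and Corollary 3.4, (11) holds for each $x^*\in S$, with $C$ depending on $x^*$. Also,

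$$V_j(x^*)-\gamma\|x^j-x^*\|^2\to0. \tag{12}$$

i) Fix $\varepsilon>0$. Since $\{x^j\}$ is bounded, there is a finite set $Z\subset S$ with $\operatorname{dist}(x^j,Z)\le\operatorname{dist}(x^j,S)+\varepsilon$ for all $j$. The numbers $U_j=\min_{z\in Z}V_j(z)$ also satisfy (11), for some $C$.

Consider large indices $j$ with $U_j\ge5\gamma\varepsilon^2$. By (12), they satisfy $\operatorname{dist}(x^j,S)\ge\varepsilon$. By Proposition 2.1, $\Delta_j$ is bounded away from zero at these indices, so $U_j$ decreases there by at least a fixed positive amount. At any other index it increases by at most $C/c_j^2$, which tends to zero. Thus $\limsup_jU_j\le5\gamma\varepsilon^2$. Since $\varepsilon$ is arbitrary, $\operatorname{dist}(x^j,S)\to0$.

ii) Let $x^*$ be a cluster point of $\{x^j\}$, so that $x^*\in S$ by (i). By (2) and (11), $\{V_j(x^*)\}$ converges and $\sum_j\Delta_j^2<\infty$. By (12), the limit of $V_j(x^*)$ is zero, so $x^j\to x^*$. The remaining statements follow from Propositions 3.5 and 2.1. □

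This proves the "if" statements of Theorem 1.1. For a rate, a single point with multiplier functions is enough. By Theorem 3.3, the next result therefore also covers the case of a bounded polyhedral $K$ under the Minty condition alone, i.e., when $f(\cdot,x^*)\le0$ on $K$ for some $x^*\in K$.

**Corollary 3.8.** *Assume that $K$ is bounded, that some point of $K$ admits multiplier functions, and that $c_0\ge c^*$. Then there is $C$, independent of $\{c_j\}$ and $k$, such that*

$$\min_{0\le j<k}\Delta_j^2\le\frac Ck\Big(1+\sum_{j=0}^{k-1}\frac1{c_j^2}\Big). \tag{13}$$

*In particular, for small $\varepsilon$, the constant penalty $1/\varepsilon$ yields a residual $O(\varepsilon)$ within $\lceil\varepsilon^{-2}\rceil$ iterations.*

*Proof.* Sum (11), using the uniform bounds of Proposition 3.5(ii). □

Boundedness of $K$ can be dropped if the penalties are large enough from the start.

**Corollary 3.9.** *Assume that P5 holds and $S(f,K)\neq\emptyset$. For each starting pair there exists $\varepsilon>0$ such that, if $\sum_jc_j^{-2}\le\varepsilon$, then the primal sequence of the exact method converges to a solution.*

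*Proof.* Take $x^*\in S(f,K)$, and a cube whose interior contains $\hat x$ and the closed ball of center $x^*$ and radius $\|x^0-x^*\|+1$. Add the inequalities of the cube to the constraints, with zero initial multipliers. The point $x^*$ admits multiplier functions for the enlarged system, obtained by appending zeros.

Since $c_0\ge\varepsilon^{-1/2}$, Propositions 3.5(ii) and 3.6 apply to the enlarged problem for small $\varepsilon$. They give

$$\|x^j-x^*\|^2\le\|x^0-x^*\|^2+C(\sqrt\varepsilon+\varepsilon).$$

For small $\varepsilon$ these iterates stay in the interior of the cube, so the new multipliers remain zero. By uniqueness of the solutions of the subproblems, they are the iterates for the original problem. Theorem 3.7 now applies. □

## 4 Sharpness of the conditions on the penalties

Our examples have the form $f(x,y)=\langle T(x),y-x\rangle$, with $T$ Lipschitz and of class $C^\infty$. Then P1–P4 hold, with $\theta$ equal to the Lipschitz constant of $T$.

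We will use a change of scale. For $N>0$, the exact method with parameters $(\gamma,c_j)$, applied to $(\gamma f,\sqrt{\gamma N}\,h)$, has the same primal iterates as the exact method with parameters $(1,Nc_j)$ applied to $(f,h)$. The multipliers differ by the factor $\sqrt{\gamma/N}$.

In the first example, the iterates turn slowly around the solution set, with the multiplier lagging behind. The lag produces a small infeasibility, which keeps the rotation alive and also pushes the iterates along the solution set.

**Theorem 4.1.** *Let $\gamma>0$, and let $\{c_j\}$ be positive and nondecreasing, with $\sum_jc_j^{-2}=\infty$. There exist a polytope $K\subset\mathbb R^6$ defined by affine constraints satisfying CQ, a $C^\infty$ bifunction $f$ which satisfies P1–P4 with $\theta<\gamma$ and is pseudomonotone on $K$, and a starting pair, such that the primal sequence of the exact method does not converge. If $\{c_j\}$ is bounded, none of its cluster points is a solution.*

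*Proof.* By the change of scale, we may assume that $\gamma=1$ and $c_0\ge100$.

*Step 1: the problem.* Identify $\mathbb R^6$ with $\mathbb C^3$, writing $x=(u,v,w)$ and $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ for $a,b\in\mathbb C$. Define $K$ by the equation $v=0$ and the inequalities of the cube $[-2,2]^6$. Fix a compactly supported $C^\infty$ function $\chi$ which equals 1 on this cube, and let

$$T(x)=\chi(x)\Big(\mathrm i\,\omega(|u|)u-\mathrm i\eta v,\ \ -\eta u,\ \ (e^{\mathrm is(u,v)}-1)w\Big),\qquad s(u,v)=\langle\mathrm i\eta v,u\rangle .$$

Here $\omega$ is a $C^\infty$ function which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, equals $\eta^2$ on $[1,\infty)$, and satisfies $0\le\omega'\le\eta$. The Lipschitz constant of $T$ is $O(\eta)$, uniformly over such functions. Fix $\eta\in(0,1/8]$ for which it is less than 1.

Let $\alpha_j=\eta^2/(1+c_j)$. This sequence is nonincreasing, and $\sum_j\alpha_j^2=\infty$. Choose $0=j_1<j_2<\cdots$, and then $\omega$, so that

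$$\sum_{j_k\le j<j_{k+1}}\alpha_j^2\ge4^k,\qquad\omega(2^{-k})<\alpha_{j_{k+1}}\qquad(k\ge1). \tag{14}$$

To obtain $\omega$, take a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le4$. Set $\omega(r)=\sum_{k\ge0}\varepsilon_k\psi(2^kr)$, where the $\varepsilon_k$'s are positive with sum $\eta^2$, and $\varepsilon_1,\varepsilon_2,\dots$ are small and decrease fast enough.

For $x=(u,0,w)$ and $y=(u',0,w')$ in $K$, we have

$$f(x,y)=\omega(|u|)\langle\mathrm iu,u'\rangle,\qquad f(y,x)=-\omega(|u'|)\langle\mathrm iu,u'\rangle .$$

Thus $f$ is pseudomonotone on $K$, and $S(f,K)=\{x\in K:u=0\}$.

*Step 2: the recursion.* Let $\lambda^j\in\mathbb C$ be the multiplier of $v=0$. Start with $x^0=(1,0,1)$, $\lambda^0=\eta$, and zero multipliers for the cube. We first ignore $\chi$ and the cube. The iteration then reads

$$u^{j+1}-u^j=-\mathrm i\,\omega(r_{j+1})u^{j+1}+\mathrm i\eta v^{j+1},\qquad w^{j+1}=e^{-\mathrm is_{j+1}}w^j, \tag{15}$$

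$$\lambda^{j+1}=\eta u^{j+1}-(v^{j+1}-v^j)=\lambda^j+c_jv^{j+1}, \tag{16}$$

where $r_j=|u^j|$ and $s_j=s(u^j,v^j)$. Each step has a unique solution, because the $(u,v)$ part of the operator has Lipschitz constant at most $3\eta<1$. We will show that this sequence stays in the interior of the cube, so that it is indeed the one generated by the method.

Put $v^{-1}=0$. For a given $j$, write $z=u^{j+1}-u^j$ and $q=(2v^j-v^{j-1})/\eta$. Eliminating the multipliers from (16), we obtain

$$\eta v^{j+1}=\alpha_j(z+q). \tag{17}$$

*Step 3: estimates.* Let $b_j=r_j\omega(r_j)$. We prove by induction that

$$b_j>0,\qquad|v^j|\le\eta b_j/50,\qquad|v^{j-1}|\le\eta b_j/25. \tag{18}$$

This is clear for $j=0$. If it holds for $j$, then $|q|\le2b_j/25$. By (15) and (17),

$$(1-\mathrm i\alpha_j)z=-\mathrm i\,\omega(r_{j+1})u^{j+1}+\mathrm i\alpha_jq,$$

so $|z|\le b_{j+1}+b_j/4$. The function $r\omega(r)$ is Lipschitz with constant $1/4$, whence $b_j\le b_{j+1}+|z|/4$. It follows that $b_j\le\frac43b_{j+1}$, $|z|\le\frac43b_{j+1}$ and $|q|\le b_{j+1}/9$. Now (17) gives $\eta|v^{j+1}|\le2\alpha_jb_{j+1}$. Since $c_j\ge100$, this proves (18) for $j+1$.

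The last bound and (15) also give $|z+\mathrm i\,\omega(r_{j+1})u^{j+1}|\le b_{j+1}/9$. Thus $z+q$ differs from $-\mathrm i\,\omega(r_{j+1})u^{j+1}$ by at most $b_{j+1}/4$. Using (17) again,

$$\frac34\le\frac{|z|^2}{b_{j+1}^2}\le\frac54,\qquad\frac34\le\frac{s_{j+1}}{\alpha_jb_{j+1}r_{j+1}}\le\frac54. \tag{19}$$

By (15),

$$r_{j+1}^2-r_j^2=2\langle z,u^{j+1}\rangle-|z|^2=2s_{j+1}-|z|^2 .$$

In view of (19), $r_{j+1}\ge r_j$ if $\omega(r_{j+1})\le\alpha_j$, while $r_{j+1}\le r_j$ if $\omega(r_{j+1})\ge4\alpha_j$. Recall that $r_0=1$, that $\omega(1)=\eta^2\ge4\alpha_0$, and that $\{\alpha_j\}$ is nonincreasing. By induction,

$$r_{j+1}\le1,\qquad\omega(r_{j+1})\ge\alpha_j\qquad(j\ge0). \tag{20}$$

In particular $|u^j|,|v^j|,|w^j|\le1$, as required in Step 2.

*Step 4: conclusion.* For $j_k\le j<j_{k+1}$, (14) and (20) give $r_{j+1}>2^{-k}$. Hence, by (19),

$$s_{j+1}\ge\tfrac34\alpha_j\,\omega(r_{j+1})r_{j+1}^2\ge\tfrac34\,4^{-k}\alpha_j^2 .$$

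By (14), $\sum_js_j=\infty$. Also $0<s_j<1$, by (19) and (20). So $w^j=e^{-\mathrm i(s_1+\dots+s_j)}$ goes around the unit circle infinitely many times, in steps shorter than 1, and does not converge. If $\{c_j\}$ is bounded, then (20) keeps $r_j$ away from zero, so no cluster point is a solution. □

This completes the proof of Theorem 1.1.

The example above uses equality constraints, and pseudomonotonicity is imposed only on $K$. We show next that the term $c_j^{-2}$ in (13) is needed even if $K$ has interior points and $f$ is pseudomonotone on the whole space.

**Theorem 4.2.** *Let $K=[-1,1]^2\times[-1,0]$, described by its six bounds, and let $\gamma=1$. There exist $\rho>0$ and a starting pair with the following property. For each sufficiently large $c$ there is a $C^\infty$ bifunction, pseudomonotone on $\mathbb R^3$ and satisfying P1–P4 with $\theta=1/2$, for which the exact method with $c_j\equiv c$ satisfies $\Delta_j\ge\rho/c$ for all $j$, and no cluster point of $\{x^j\}$ is a solution. The derivatives of these bifunctions are bounded on bounded sets, uniformly in $c$.*

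*Proof.* Write $x=(u,v)\in\mathbb R^2\times\mathbb R$. Let $\Phi$ be a nonnegative, radial and convex $C^\infty$ function on $\mathbb R^2$, with bounded Hessian, which vanishes exactly on the disc $\|u\|\le1/20$. For a number $\omega\in(0,1]$, define

$$R(u)=(-u_2,u_1)+\nabla\Phi(u),\qquad M(u,v)=\big(\omega R(u)+(v,0),\ -1-u_1\big).$$

The operator $M$ is monotone, and $\|R(u)\|\ge\|u\|$. Let $g_0$ be a positive $C^\infty$ function on $\mathbb R^3$ which equals $(1+u_2)/(1+u_1)$ for $\|x\|\le1/5$, and equals 1 outside a compact set. Put $g=\eta g_0$ and $T=gM$. Then $f$ is pseudomonotone on $\mathbb R^3$. Fix $\eta>0$ so that $T$ has Lipschitz constant at most $1/2$ for all $\omega\le1$.

We take $\omega=\tau/c$, with $\tau\in(0,1]$ to be chosen. The constants in the $O(\cdot)$ terms below do not depend on $\tau$, $c$ or $j$. Let $\lambda^j$ be the multiplier of $v\le0$. Start with $u^0=(1/20,0)$, $v^0=0$, $\lambda^0=\eta$ and all other multipliers zero, and put $v^{-1}=0$.

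We claim that, for large $c$, the other multipliers remain zero and

$$\|u^j\|\le\frac1{10},\qquad|v^j|,|v^{j-1}|\le\frac{C_0\omega}c,\qquad\lambda^j=\eta(1+u^j_2)-(v^j-v^{j-1}), \tag{21}$$

where $C_0=2\eta\max_{\|x\|\le1/5}g(x)\|R(u)\|$. Assume this for $j$. The operator of the subproblem is strongly monotone with modulus $1/2$, and its value at $x^j$ is $O(\omega)$ by (21). Hence $x^{j+1}-x^j=O(\omega)$. So $\|x^{j+1}\|\le1/5$, and the other multipliers remain zero.

From now on $g$, $R$, $\nabla\Phi$ and $u$ are evaluated at iteration $j+1$. By (4),

$$z:=u^{j+1}-u^j=-g\big(\omega R+(v^{j+1},0)\big),\qquad\lambda^{j+1}=\eta(1+u_2)-(v^{j+1}-v^j).$$

In particular $\lambda^{j+1}>0$, so $\lambda^{j+1}=\lambda^j+cv^{j+1}$. Therefore

$$(1+c)v^{j+1}=-\eta g\omega R_2+2v^j-v^{j-1}.$$

For $c\ge6$ this gives $|v^{j+1}|\le C_0\omega/c$. It also gives $v^{j+1}=-\eta g\omega R_2/c+O(\omega/c^2)$, and consequently

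$$\|u^{j+1}\|^2-\|u^j\|^2=-2g\omega\langle\nabla\Phi,u\rangle+\frac{2\eta g^2\omega}cR_2u_1+O\Big(\omega^2+\frac\omega{c^2}\Big). \tag{22}$$

If $\|u^{j+1}\|>1/10$, the first term makes (22) negative for large $c$, contradicting $\|u^j\|\le1/10$. This proves the claim.

Now let $E(u)=\|u\|^2+\eta^2u_1u_2/c$, and suppose that $\|u^{j+1}\|\le1/20$. Then $R=(-u_2,u_1)$ and $g\ge0.9\eta$. The product $u_1u_2$ changes in this step by $g\omega(u_2^2-u_1^2)+O(\omega/c)$. By (22),

$$E(u^{j+1})-E(u^j)=\frac\omega c\Big[\eta g\big((2g-\eta)u_1^2+\eta u_2^2\big)+O\Big(\tau+\frac1c\Big)\Big].$$

The first term in brackets is at least $0.7\eta^3\|u\|^2$. Fix $\tau$ so small that, for large $c$, the bracket is positive whenever $1/80\le\|u^{j+1}\|\le1/20$.

Then $E(u^j)$ never falls below $1/40^2$. Indeed, at the first step where this happened we would have $\|u^{j+1}\|=1/40+O(1/c)$, and so $E$ would have increased. Hence $\|u^j\|\ge1/50$ for all $j$, and

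$$\|\omega R(u^j)+(v^j,0)\|\ge\frac\omega{50}-\frac{C_0\omega}c\ge\frac\omega{100}.$$

Since $g\ge\eta/2$ along the sequence, $\Delta_j\ge\|z\|\ge\eta\tau/(200c)$. At any cluster point, $u$ is interior to $[-1,1]^2$ and the $u$ component of $T$ is nonzero, so that point is not a solution. □

Multiplying the constraints by $\sqrt c$ turns this iteration into the exact method of [7], with $\gamma=1>\theta$. Hence the convergence theorem of [7] becomes false if (1) is replaced by pseudomonotonicity on $\mathbb R^n$.

## 5 Final remarks

For monotone problems, updating the multipliers makes it possible to keep the penalties bounded. In our analysis this corresponds to a constant $\mu$, for which the last term of (11) disappears.

For the problems of Theorem 1.1, the update gains a square root. Without it, convergence can fail whenever $\sum_jc_j^{-1}=\infty$. To see this, scale so that $\gamma=1$ and $c_0\ge1$. Take $x=(v,w)\in\mathbb R\times\mathbb C$ and $K=\{v=0\}\cap[-2,2]^3$, and let $T(x)=(-\eta,(e^{\mathrm i\eta v}-1)w)$, with $\eta$ small and a cutoff as in Theorem 4.1. Then $f$ vanishes on $K\times K$. If the multipliers are frozen at zero and $x^0=(0,1)$, the iteration gives $(1+c_j)v^{j+1}=v^j+\eta$ and $w^{j+1}=e^{-\mathrm i\eta v^{j+1}}w^j$. Thus $\eta/(1+c_j)\le v^{j+1}\le\eta$, and $\{w^j\}$ does not converge.

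Section 3 uses the subproblems only through (4). When the $h_i$'s are differentiable, its results therefore hold as well for the variant in which $\mathcal L_j$ is linearized in its second argument, as proposed in [7].

Some questions remain open. We do not know whether (2) suffices when $f$ is pseudomonotone only on $K$ and the constraints are both nonlinear and degenerate. For bifunctions which are pseudomonotone on all of $\mathbb R^n$, we have proved that (2) is sufficient and that the term $c_j^{-2}$ in (13) is of the right order, but not that (2) is necessary within this smaller class. Finally, we have not proved that the whole sequence $\{\lambda^j\}$ converges when the optimal multiplier is not unique.
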